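# A SHORT PROOF OF BRADLEY'S "COUSIN" OF THE CSÁKI–FISCHER THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two independent pairs of $\sigma$-fields, a theorem of R.C. Bradley bounds the largest correlation of indicator functions after the pairs are joined. The bound is the maximum of the same coefficient for the first pair and the $\psi$-mixing coefficient of the second. This note derives that theorem from one identity for a quadratic form. The proof allows $\psi$ to be replaced by the maximal correlation coefficient $\rho$, which answers a question of Bradley. An elementary example shows that $\rho$ cannot in turn be replaced by any smaller nonnegative quantity depending only on the second pair.

## 1. Introduction

Random sequences with prescribed mixing properties are often assembled from independent pieces. One then needs to know how a measure of dependence behaves when independent pairs of $\sigma$-fields are joined. Csáki and Fischer [7] settled this for the maximal correlation coefficient. Bradley [4] proved a partial analog for correlations of indicator functions, and that analog is the subject of this note.

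Let $(\Omega,\mathcal F,P)$ be a probability space. For $\sigma$-fields $\mathcal A,\mathcal B\subset\mathcal F$, put

$$\psi(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}\frac{|P(A\cap B)-P(A)P(B)|}{P(A)P(B)},\tag{1.1}$$

$$\tau(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\operatorname{Corr}(I_A,I_B)|,\tag{1.2}$$

$$\rho(\mathcal A,\mathcal B):=\sup_{X\in L^2(\mathcal A),\,Y\in L^2(\mathcal B)}|\operatorname{Corr}(X,Y)|.\tag{1.3}$$

Here $I_A$ is the indicator function of $A$, and random variables are real. The fraction $0/0$ is read as $0$, both in (1.1) and in correlations.

The maximal correlation coefficient $\rho$ goes back to Hirschfeld [10]. The coefficient $\tau$ was compared with it by Bradley and Bryc [5] and, sharply, by Peyre [13]. Drach, Berg, Ordentlich, and Shayevitz [8] call $\tau$ the "binary maximal correlation" and bound it for i.i.d. products by spectral methods. One always has

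$$\tau(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal B)\le\psi(\mathcal A,\mathcal B).\tag{1.4}$$

The first inequality is immediate. The second is standard [3, Proposition 3.11(b)], and its proof is recalled in Section 3.

The results below concern $\sigma$-fields $\mathcal A_1,\mathcal B_1,\mathcal A_2,\mathcal B_2\subset\mathcal F$ for which

$$\mathcal A_1\vee\mathcal B_1\ \text{ is independent of }\ \mathcal A_2\vee\mathcal B_2.\tag{1.5}$$

Under (1.5), the theorem of Csáki and Fischer [7, Theorem 6.2] (see also Witsenhausen [14]) gives

$$\rho(\mathcal A_1\vee\mathcal A_2,\ \mathcal B_1\vee\mathcal B_2)=\max\{\rho(\mathcal A_1,\mathcal B_1),\ \rho(\mathcal A_2,\mathcal B_2)\}.\tag{1.6}$$

That identity will not be used here. Its "cousin", which dates from Bradley's thesis [2], is the main theorem of [4].

**Theorem 1** ([4, Theorem 4]). *On any probability space, if (1.5) holds, then*

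$$\tau(\mathcal A_1\vee\mathcal A_2,\ \mathcal B_1\vee\mathcal B_2)\le\max\{\tau(\mathcal A_1,\mathcal B_1),\ \psi(\mathcal A_2,\mathcal B_2)\}.\tag{1.7}$$

It was left open in [4] whether (1.7) remains true with $\rho$ in place of $\psi$. It does, and Theorem 1 will be deduced from that stronger statement.

**Theorem 2.** *On any probability space, if (1.5) holds, then*

$$\tau(\mathcal A_1\vee\mathcal A_2,\ \mathcal B_1\vee\mathcal B_2)\le\max\{\tau(\mathcal A_1,\mathcal B_1),\ \rho(\mathcal A_2,\mathcal B_2)\}.\tag{1.8}$$

Theorem 2 is proved in Section 2, and Theorem 1 in Section 3. The idea is to regard an indicator as a function of two independent variables. When the second variable is frozen, it is still an indicator, so $\tau$ applies. When the first variable is averaged out, it becomes a bounded function, so $\rho$ applies. A quadratic form lets the two estimates be added.

The proof in [4] approximates the events by finite unions of rectangles and expands their covariance in double sums. It then recenters one sum by three identities, estimates term by term, applies the Cauchy–Schwarz inequality on an auxiliary measure space, and reassembles the variances. All of that is replaced here by the identity (2.4), which applies to the events themselves.

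The decomposition behind (2.4) is the law of total covariance, and its use in this subject is not new. A discrete form of it is eq. (2.9) of [4]. The closest earlier arguments are the proofs of (1.6) by Kumar [11] (as reported in [9]) and by Chang and Chen [6, Theorem 2.2], and the adaptation of Kumar's proof to monotone functions by Etesami and Gohari [9, Theorem 1].

The present proof differs from those three in two respects. First, they treat classes of functions that are preserved by averaging, whereas for indicators the two terms must be controlled by different coefficients. Second, they carry square roots of variances and combine them by two applications of the Cauchy–Schwarz inequality. Both applications are avoided here by writing the correlation bound in a form that is linear in the variances. Inequalities linear in variances play a similar role for the "maximal correlation ribbon" of Beigi and Gohari [1].

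The last result shows that $\rho$ is the right coefficient in (1.8). It is not needed for Theorems 1 and 2.

**Theorem 3.** *For each $t\in(0,1)$ there is a probability distribution $\mu_t$ on $(0,1)^2$ such that the following hold whenever $(U,V)$ has distribution $\mu_t$, $\mathcal A_1=\sigma(U)$, and $\mathcal B_1=\sigma(V)$.*

(I) $\tau(\mathcal A_1,\mathcal B_1)=t<\rho(\mathcal A_1,\mathcal B_1)$.

(II) *For any $\sigma$-fields $\mathcal A_2,\mathcal B_2$ satisfying (1.5),*

$$\tau(\mathcal A_1\vee\mathcal A_2,\ \mathcal B_1\vee\mathcal B_2)>t\quad\text{if and only if}\quad\rho(\mathcal A_2,\mathcal B_2)>t.$$

Theorem 3 is proved in Section 4. It has two consequences.

First, fix any pair $(\mathcal A_2,\mathcal B_2)$ and any number $s$ with $0\le s<\rho(\mathcal A_2,\mathcal B_2)$. Choose $t$ strictly between $s$ and $\rho(\mathcal A_2,\mathcal B_2)$, and adjoin to the probability space an independent vector with distribution $\mu_t$. Then (1.8) becomes false if $\rho(\mathcal A_2,\mathcal B_2)$ is replaced by $s$.

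Second, two independent vectors with distribution $\mu_t$ give two pairs, each with $\tau=t$, whose join has $\tau>t$. This recovers [4, Theorem 6], which was proved there by means of Peyre's example [13] and the central limit theorem.

## 2. Proof of Theorem 2

Let $\theta$ denote the right side of (1.8).

**Step 1.** We first pass to a product space in the usual way. For $i=1,2$, let $P_i$ be the restriction of $P$ to $\mathcal A_i\vee\mathcal B_i$. Under the map $\omega\mapsto(\omega,\omega)$, the inverse image of a rectangle $C\times D$ is $C\cap D$. Hence, by (1.5), this map carries $P$ to $P_1\times P_2$. It also pulls the product $\sigma$-fields $\mathcal A_1\otimes\mathcal A_2$ and $\mathcal B_1\otimes\mathcal B_2$ back to $\mathcal A_1\vee\mathcal A_2$ and $\mathcal B_1\vee\mathcal B_2$.

It is therefore enough to show that, under $P_1\times P_2$,

$$|\operatorname{Corr}(I_A,I_B)|\le\theta\tag{2.1}$$

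for all $A\in\mathcal A_1\otimes\mathcal A_2$ and $B\in\mathcal B_1\otimes\mathcal B_2$ with probabilities in $(0,1)$.

**Step 2.** For bounded random variables $f,g$ on a common probability space, define

$$Q(f,g):=\theta\operatorname{Var}f+\theta\operatorname{Var}g-2\operatorname{Cov}(f,g).$$

The inequality $2uv\le u^2+v^2$, applied to the two standard deviations, shows that

$$Q(f,g)\ge0\quad\text{whenever}\quad|\operatorname{Corr}(f,g)|\le\theta.\tag{2.2}$$

Choose real numbers $a,b$ such that $X:=aI_A$ and $Y:=bI_B$ have variance $1$ and nonnegative covariance. For $y\in\Omega$, define the sections and their means by

$$X_y:=X(\cdot,y),\qquad Y_y:=Y(\cdot,y),\qquad \bar X(y):=\int X_y\,dP_1,\qquad \bar Y(y):=\int Y_y\,dP_1.$$

For every $y$, the sections $X_y$ and $Y_y$ are multiples of indicators of events in $\mathcal A_1$ and $\mathcal B_1$ respectively. Since $\tau(\mathcal A_1,\mathcal B_1)\le\theta$, (2.2) gives $Q(X_y,Y_y)\ge0$.

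By Fubini's theorem on $\mathcal A_1\otimes\mathcal A_2$ and on $\mathcal B_1\otimes\mathcal B_2$, the bounded functions $\bar X$ and $\bar Y$ are measurable for $\mathcal A_2$ and $\mathcal B_2$ respectively. Since $\rho(\mathcal A_2,\mathcal B_2)\le\theta$, (2.2) gives $Q(\bar X,\bar Y)\ge0$.

Fubini's theorem also gives the law of total covariance,

$$\operatorname{Cov}(X,Y)=\int\operatorname{Cov}(X_y,Y_y)\,P_2(dy)+\operatorname{Cov}(\bar X,\bar Y),\tag{2.3}$$

because the two terms on the right equal $E(XY)-E(\bar X\bar Y)$ and $E(\bar X\bar Y)-EX\cdot EY$. The same identity holds for the pairs $(X,X)$ and $(Y,Y)$, and hence for $Q$. Thus

$$2\theta-2|\operatorname{Corr}(I_A,I_B)|\ =\ Q(X,Y)\ =\ \int Q(X_y,Y_y)\,P_2(dy)+Q(\bar X,\bar Y)\ \ge\ 0.\tag{2.4}$$

This is (2.1), and Theorem 2 is proved. ∎

## 3. Proof of Theorem 1

In view of Theorem 2, only the standard inequality $\rho(\mathcal A,\mathcal B)\le\psi(\mathcal A,\mathcal B)$ is needed. We may assume that $\psi:=\psi(\mathcal A,\mathcal B)$ is finite. Let $X=\sum_i x_iI_{A_i}$ and $Y=\sum_j y_jI_{B_j}$ have mean $0$, where $\{A_i\}\subset\mathcal A$ and $\{B_j\}\subset\mathcal B$ are finite partitions of $\Omega$. By (1.1),

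$$|\operatorname{Cov}(X,Y)|=\Bigl|\sum_{i,j}x_iy_j\,[P(A_i\cap B_j)-P(A_i)P(B_j)]\Bigr|\le\psi\,E|X|\,E|Y|\le\psi\,\|X\|_2\|Y\|_2.$$

Such variables are dense among the mean-zero elements of $L^2(\mathcal A)$ and $L^2(\mathcal B)$, so $\rho(\mathcal A,\mathcal B)\le\psi$. ∎

## 4. Proof of Theorem 3

Let $\varphi(p):=[p(1-p)]^{1/2}$ for $0\le p\le1$. This strictly concave function gives the standard deviation of the indicator of an event of probability $p$.

Near $(1/2,1/2)$, the distribution function of $\mu_t$ will be $pq+t\varphi(p)\varphi(q)$. The same expression underlies the "Chogosov law" in Peyre's work [12], [13]. Pairs with property (I) alone were already known [5, Example 4.4].

**Step 1.** Put $c:=t/(1+t)\in(0,1/2)$. Let $H$ be obtained from $\varphi$ by replacing its arcs over $[0,c]$ and $[1-c,1]$ by their chords. Then $H$ is concave, $H\le\varphi$, and $H=\varphi$ on $[c,1-c]$. Its right derivative $h$ is nonincreasing on $(0,1)$, and

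$$\int_0^1h=0,\qquad |h|\le\varphi(c)/c=t^{-1/2}.$$

Hence $1+t\,h(u)h(v)$ is a probability density on $(0,1)^2$ with uniform marginals. Let $\mu_t$ be the distribution with that density. If $(U,V)$ has distribution $\mu_t$, then for bounded Borel functions $f$ and $g$,

$$\operatorname{Cov}(f(U),g(V))=t\int_0^1fh\cdot\int_0^1gh.\tag{4.1}$$

In particular,

$$P(U\le p,\ V\le q)=pq+t\varphi(p)\varphi(q)\qquad\text{for }p,q\in[c,1-c].\tag{4.2}$$

**Step 2.** We prove (I). Let $S\subset(0,1)$ be a Borel set of Lebesgue measure $p$. Since $h$ is nonincreasing,

$$\int_Sh\le\int_0^ph=H(p)\le\varphi(p).$$

The same bound for the complement of $S$ gives $-\int_Sh\le\varphi(1-p)=\varphi(p)$. So (4.1), applied to indicators, yields $\tau(\mathcal A_1,\mathcal B_1)\le t$. Equality follows from (4.2) with $p=q=1/2$.

Next, $\int_0^1|h|=2H(1/2)=1$. The function $|h|$ is not a.e. constant, because $h$ is strictly decreasing on $(c,1-c)$. Therefore $\int_0^1h^2>1$, and (4.1) gives

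$$\rho(\mathcal A_1,\mathcal B_1)\ge\operatorname{Corr}(h(U),h(V))=t\int_0^1h^2>t.$$

**Step 3.** We prove (II). The "only if" part follows from (I) and Theorem 2.

Suppose now that $\rho(\mathcal A_2,\mathcal B_2)>t$. Choose simple random variables $\xi\in L^2(\mathcal A_2)$ and $\eta\in L^2(\mathcal B_2)$, each with mean $0$ and variance $1$, such that $r:=E(\xi\eta)>t$. Let $\varepsilon>0$ be small enough that $\frac12+\varepsilon\xi$ and $\frac12+\varepsilon\eta$ take their values in $[c,1-c]$. Define

$$A:=\{U\le\tfrac12+\varepsilon\xi\}\in\mathcal A_1\vee\mathcal A_2,\qquad B:=\{V\le\tfrac12+\varepsilon\eta\}\in\mathcal B_1\vee\mathcal B_2.$$

By (1.5), the vector $(\xi,\eta)$ is independent of $(U,V)$. Conditioning on it gives $P(A)=P(B)=1/2$ and, by (4.2),

$$\begin{aligned}
\operatorname{Corr}(I_A,I_B)&=4P(A\cap B)-1\\
&=4\varepsilon^2r+t\,E\Bigl[(1-4\varepsilon^2\xi^2)^{1/2}(1-4\varepsilon^2\eta^2)^{1/2}\Bigr]\\
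&=t+4(r-t)\varepsilon^2+O(\varepsilon^4)\qquad\text{as }\varepsilon\to0.
\end{aligned}$$

The expansion is valid because $\xi$ and $\eta$ are bounded. Since $r>t$, the correlation exceeds $t$ for all small $\varepsilon>0$. This proves Theorem 3. ∎
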